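# The Price of Identifiable Representations: Sharp Rates in the Number of Spare Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnt representation is partially identifiable if independent runs return the same coordinates up to a constant shift. We ask how this property depends on the number $k$ of coordinates, when the representation must also preserve the $m$-dimensional signal in $d$-dimensional covariates. Two runs each see $n$ samples and share a random seed, such as a frozen random matrix. We prove that the minimax probability of losing the signal, or of disagreeing by more than a fixed tolerance, is of order $(d/n)^{(k-m+1)/2}$ for linear generators and $(d/n)^{(k-2m)/2}$ for Lipschitz generators. The bounds match in $d$ and $n$, without logarithmic factors. Every coordinate beyond the embedding dimension therefore gains a factor $\sqrt{d/n}$. If exact agreement is required, no $k<d$ improves on the first power of $\sqrt{d/n}$.

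## 1 Introduction

Estimators of conditional average treatment effects (CATEs) deteriorate as the number of covariates grows. A common remedy is to compress the covariates first. The fitted effect model then refers to learnt coordinates, and it can be reused only if retraining gives those coordinates back.

Zhang, Berrevoets and van der Schaar [2022] address this with a partially randomized energy-based model (EBM). Their representation is identified up to a translation only, with no rotation, permutation or sign change. A random matrix is frozen across runs. The output dimension $k$ is a tuning parameter, and their tuned values often exceed the latent dimension.

This raises a question that population-level identifiability cannot answer. *How unlikely can disagreement between two runs be made, and what does one more coordinate buy?*

**Contributions.** We determine the minimax failure probability over all learners (Theorem 4.3). It is of order $(d/n)^{r/2}$, with $r$ as follows.

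| Generator | Smallest usable $k$ | Exponent $r$ | Samples for small failure probability $\delta$ |
|---|---|---|---|
| Linear | $m$ | $k-m+1$ | $\Theta(d\,\delta^{-2/(k-m+1)})$ |
| Lipschitz | $2m+1$ | $k-2m$ | $\Theta(d\,\delta^{-2/(k-2m)})$ |

The lower bounds turn a topological obstruction into a finite-sample rate. The nonlinear one already holds for ReLU generators. The linear rate is attained by principal component analysis followed by alignment with a frozen Gaussian matrix. The nonlinear rate is polynomial although the generator is nonparametric and is observed through Gaussian noise. For $r\ge2$, both rates are faster than any exactly replicable learner can achieve (Proposition 3.3).

## 2 Setup

We use a latent model of the form in the synthetic experiments of Zhang et al. [2022], with a bounded latent variable. Let $\mathbb B_d$ be the closed ball of radius $\sqrt m$ about the origin of $\mathbb R^d$. Unmarked norms are Euclidean or operator norms.

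**Assumption 2.1 (Latent model).** The covariates are $X=g(U)+\sigma Z$. Here $U$ is uniform on $[-1,1]^m$, $Z\sim\mathcal N(0,I_d)$ is independent of $U$, and $\sigma>0$ is known. The unknown generator $g$ lies in one of the classes
$$
\mathcal G_{\rm lin}=\{u\mapsto Vu: V^\top V=I_m\},\qquad
\mathcal G_{\rm lip}=\{g:[-1,1]^m\to\mathbb B_d \text{ 1-Lipschitz}\}.
$$

We write $P_g$ for the law of $X$ and $K_g$ for the image of $g$. A *representation* is a 1-Lipschitz map $f:\mathbb R^d\to\mathbb R^k$. The Lipschitz condition fixes the scale.

**Definition 2.2 (Faithfulness and disagreement).** A representation $f$ is *$(\eta,\gamma)$-faithful* on $K$ if $\|f(x)-f(x')\|\ge\gamma$ for all $x,x'\in K$ with $\|x-x'\|\ge\eta$. The *disagreement* $\Delta_K(f,f')$ is the diameter of $(f-f')(K)$.

Thus $\Delta_K(f,f')=0$ exactly when $f-f'$ is constant on $K$, which is the relation used in partial identifiability.

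A *learner* is a measurable map from a dataset and an independent random seed to a representation. Let $\hat f,\hat f'$ be its outputs on independent datasets $\mathcal D,\mathcal D'\sim P_g^n$ with the same seed. Private randomness, such as an initialization, may be appended to each dataset. For $\eta,\gamma>0$ and a tolerance $t$, the minimax failure probability is
$$
R(\mathcal G)=\inf_{\rm learners}\ \sup_{g\in\mathcal G}\ \mathbb P\big\{\hat f\text{ is not }(\eta,\gamma)\text{-faithful on }K_g,\ \text{ or }\ \Delta_{K_g}(\hat f,\hat f')>t\big\}.
$$
Throughout,
$$
r=k-m+1\ \text{ for }\mathcal G_{\rm lin},\qquad r=k-2m\ \text{ for }\mathcal G_{\rm lip}.
$$
We assume $r\ge1$ and $k<d$. If $k\ge d$, the identity map solves the problem for $\gamma\le\eta$. If $r\le0$, $d>2m$ and $\eta$ is small, some generators admit no faithful representation, by the Borsuk–Ulam and van Kampen–Flores theorems.

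**Why require faithfulness?** Suppose the CATE is a 1-Lipschitz function $\tau$ on $K=K_g$. If $f$ is faithful, put $L=2\sqrt m/\gamma$ and
$$\varphi(y)=\min_{x\in K}\{\tau(x)+L\|y-f(x)\|\}.$$
Then $|\varphi\circ f-\tau|\le\eta$ on $K$. If also $\Delta_K(f,f')\le t$ and both maps are centred, the same $\varphi$ applied to $f'$ has error at most $\eta+Lt$. Conversely, if $f(x)=f(x')$ with $\|x-x'\|\ge\eta$, every function of $f$ misses the effect $\tau=\|\cdot-x\|$ by at least $\eta/2$ at one of the two points.

Identifiability alone does not give this property. In the limit of the partially randomized EBM, all $k$ heads fit the same density $p_X$. With $B$ its frozen orthogonal matrix, this forces $f=-(\log p_X)B\mathbf 1+\text{const}$. For a linear generator $p_X$ is even, so this limit merges $x$ with $-x$.

## 3 Model

We construct submodels on which every learner sometimes fails. They have the form
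$$
g_v(u)=\big(g_0(u),\,T(u)v\big),\qquad v\in\mathbb S^{N-1}, \tag{1}
$$
where $|T|\le1$ and $(g_0(U),T(U))$ has the same law as $(g_0(U),-T(U))$. Writing $P_v=P_{g_v}$ and $K_v=K_{g_v}$, we have $P_v=P_{-v}$ and $K_v=K_{-v}$.

**Linear family.** Take $N=d-m+1$, $g_0(u)=(u_1,\dots,u_{m-1})$ and $T(u)=u_m$.

**Nonlinear family.** Take $N=d-2m$. Let $e_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$ for $j\in\{-1,0,1\}$, and let $Y$ be the union of the three segments $[0,e_j]$. Fix a piecewise linear surjection $\ell:\mathbb R\to Y$ of period $2/3$ with $\ell(-1)=e_0$. Put
$$y(u)=(\ell(u_1),\dots,\ell(u_m)),\qquad \beta(y)=1-\max_i\|y_i\|.$$
Let $j(u)$ equal $-1$, $0$ or $1$ according to the third of $[-1,1]$ that contains $u_1$. Define
$$
g_0(u)=\kappa\,y(u),\qquad T(u)=\kappa\,j(u)\,\beta(y(u)).
$$
The factor $\beta$ vanishes where $j$ jumps. Hence $g_v$ is continuous and piecewise linear, so it is a ReLU network. It lies in $\mathcal G_{\rm lip}$ for a small $\kappa=\kappa(m)>0$. The required symmetry holds because $j(U)$ is uniform and independent of $y(U)$. The image
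$$
K_v=\kappa\,\big\{(y,\,j\beta(y)v): y\in Y^m,\ j\in\{-1,0,1\}\big\}
$$
is a copy of the van Kampen–Flores complex, and $v\mapsto-v$ exchanges two of its three sheets.

In both families $N\ge r+1$ and $N\ge d/(m+1)$. Over an $r$-dimensional sphere of parameters, faithful representations cannot be chosen continuously as a function of the distribution.

**Proposition 3.1.** *There is $\eta_0=\eta_0(m)>0$ with the following property in both families. Let $H:\mathbb R^{r+1}\to\mathbb R^N$ be a linear isometry. Let $F_s(x)\in\mathbb R^k$ be continuous in $(s,x)\in\mathbb S^r\times\mathbb R^d$, with $F_{-s}=F_s$. Then $F_s(x)=F_s(x')$ for some $s$ and some $x,x'\in K_{Hs}$ with $\|x-x'\|\ge\eta_0$.*

To obtain a rate, we run the learner at the points of an $\epsilon$-net of a random $r$-sphere. By Proposition 3.1, one of about $\epsilon^{-r}$ local comparisons must fail. A two-point testing argument would link these comparisons to the failure probability only for $\epsilon\approx n^{-1/2}$. A symmetry of the posterior allows $\epsilon\approx\sqrt{d/n}$.

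**Proposition 3.2.** *Let $\eta\le\eta_0$, $0<\gamma\le1$ and $0\le t\le\gamma/4$. For both classes and every $n\ge1$,*
$$
R(\mathcal G)\ge\Big(c_m\min\big\{\gamma,\ \sigma\sqrt{d/n}\big\}\Big)^{r},
$$
*where $c_m>0$ depends only on $m$.*

The bound holds on average over a uniform $v$, so it is not caused by a few exceptional distributions. When agreement must be exact, spare coordinates do not improve the exponent.

**Proposition 3.3.** *Let $\eta\le\eta_0$ and $0<\gamma\le1$. In the definition of $R$, replace $\Delta_{K_g}(\hat f,\hat f')>t$ by $\Delta_{\mathbb B_d}(\hat f,\hat f')>0$. For both classes the resulting quantity is at least $c\min\{1,\sqrt{d/n}\}$, where $c=c(m,k,\gamma,\sigma)>0$.*

All proofs are in Appendix A.

## 4 Method

Both of our learners start from an estimate of $\Sigma=\mathbb E[g(U)g(U)^\top]$,
$$
\hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top-\sigma^2I_d .
$$
For a matrix $M$ of full column rank, let $\operatorname{pol}(M)=M(M^\top M)^{-1/2}$ be its polar factor.

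**Linear generators.** The seed is a $k\times d$ matrix $G$ with independent standard normal entries. Let $\hat V$ be an orthonormal basis of the leading $m$-dimensional eigenspace of $\hat\Sigma$. The learner outputs
$$
\hat f(x)=\operatorname{pol}(G\hat V)\,\hat V^\top x. \tag{2}
$$
This map does not depend on the choice of basis. It is unstable only when $GV$ is nearly rank deficient, and rank deficiency has codimension $k-m+1$.

**Proposition 4.1.** *Let $n\ge d$, $\gamma\le\eta/2$ and $t>0$. On $\mathcal G_{\rm lin}$, the learner (2) fails with probability at most $(Cd/n)^{r/2}$, where $C$ depends only on $m,\sigma,t$.*

**Lipschitz generators.** The learner has three steps.

**Step 1.** From half of the sample and a frozen Gaussian matrix, compute a linear contraction $\hat A:\mathbb R^d\to\mathbb R^D$, where $D$ does not depend on $d$ or $n$. Its population version keeps distant signal points apart almost surely.

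**Step 2.** From the other half, estimate a vector $\hat\Theta\in\mathbb R^J$ of finitely many Fourier moments of $\hat Ag(U)$. These locate the compressed signal set to a fixed accuracy, so full deconvolution is not needed.

**Step 3.** Add a frozen random shift to $\hat\Theta$, and round the result to a point $z$ in the $(r-1)$-dimensional skeleton of a cubical grid. Output $\Phi_z\circ\hat A$, where $(\Phi_z)$ is a Lipschitz family of representations fixed in advance.

For $r=1$, Step 3 is ordinary randomized rounding to grid points. For larger $r$, the inequality $(r-1)+2m<k$ lets us keep $\Phi_z$ faithful along whole faces of dimension $r-1$. The rounding map is then discontinuous only in codimension $r$.

**Proposition 4.2.** *For every $\eta\in(0,1]$ there is $\gamma_0=\gamma_0(m,k,\eta)\in(0,1]$ with the following property. Let $n\ge d$, $\gamma\le\gamma_0$ and $t>0$. On $\mathcal G_{\rm lip}$, the learner above fails with probability at most $C(d/n)^{r/2}$, where $C$ depends only on $m,k,\eta,\sigma,t$.*

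Both upper bounds control disagreement on all of $\mathbb B_d$. Together with Proposition 3.2 they give our main result.

**Theorem 4.3.** *Fix $m,k,\sigma$ with $r\ge1$. Fix $0<\eta\le\min\{\eta_0,1\}$, a margin $\gamma>0$ as in Proposition 4.1 or 4.2 respectively, and $0<t\le\gamma/4$. Uniformly over $n\ge d>k$,*
$$
R(\mathcal G_{\rm lin})\asymp\Big(\frac dn\Big)^{(k-m+1)/2},\qquad
R(\mathcal G_{\rm lip})\asymp\Big(\frac dn\Big)^{(k-2m)/2}.
$$

## 5 Related works

Our results touch four areas.

**Identifiability theory.** Khemakhem et al. [2020] and Zhang et al. [2022] identify EBM representations up to simple transformations. Nelson et al. [2026] allow an error tolerance and prove near-identifiability of population minimizers under bi-Lipschitz conditions. These results concern the large-sample limit of particular models. We bound the finite-sample failure probability of every learner. The effect of output dimension on stability has been measured for word embeddings [Leszczynski et al., 2020] and node embeddings [Schumacher et al., 2026].

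**Replicability.** The two-run experiment with a shared seed, and the use of randomized rounding in it, are due to Impagliazzo et al. [2022]. Exact agreement with probability $1-\delta$ typically costs a factor $\delta^{-2}$ in samples; see also Hopkins et al. [2024]. The closest notion to ours is the approximate replicability of Hopkins et al. [2025]. They study classification, and they observe that agreement within a tolerance is essentially free when the solution is unique. Our problem lies between these cases and realizes every cost $\delta^{-2/r}$. We know of no earlier tight bounds with these exponents.

**Topological obstructions.** Borsuk–Ulam arguments and covering dimension bound the list size of replicable learners [Chase et al., 2024; Blondal et al., 2025]. Dym et al. [2024] rule out continuous canonicalization for several group actions. Here topology determines a rate of convergence instead. Proposition 3.1 combines a parametrized Borsuk–Ulam argument [Dold, 1988] with the deleted-join proof of the van Kampen–Flores theorem [Matoušek, 2003]. The idea that a topologically forced set has a large neighbourhood comes from waist inequalities [Gromov, 2003].

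**Embedding methods.** Generic and random linear maps embed low-dimensional sets [Sauer et al., 1991; Baraniuk and Wakin, 2009]. They ignore the data, so their failure probability at a fixed margin does not decrease with $n$. Formula (2) is a Procrustes alignment to a random reference. Charisopoulos et al. [2021] align to a reference estimate in distributed eigenspace estimation. Our randomly shifted projection to a skeleton is the device of Federer and Fleming [1960], and our face-by-face extension follows the pattern of selection theorems [Michael, 1956].

## 6 Conclusions

For faithful representations that must agree up to translation, each spare coordinate reduces the optimal failure probability by a factor of order $\sqrt{d/n}$. This is a statistical reason to choose $k$ above the embedding dimension.

Our results are theoretical and have three limitations. The nonlinear learner uses compactness, so its constants are not explicit and it is not a practical algorithm. Faithfulness concerns the signal set, and we prove no rate for CATE estimation from noisy covariates. Finally, $k-2m$ is a worst case over Lipschitz generators. Finding the exponent for smooth manifolds of a prescribed topological type remains open.

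## Appendix A. Proofs

Three standard matrix estimates are collected in Section A.6.

### A.1 Proof of Proposition 3.1

**Step 1: a parametrized Borsuk–Ulam statement.** For $\omega\in\mathbb S^{p-1}$, let $\bar\omega$ be $\omega$ with its last coordinate negated. We claim that every continuous $\Psi:\mathbb S^r\times\mathbb S^{p-1}\to\mathbb R^{r+p-1}$ satisfying
$$
\Psi(s,-\omega)=-\Psi(s,\omega),\qquad \Psi(-s,\bar\omega)=\Psi(s,\omega) \tag{3}
$$
has a zero.

The two involutions in (3) generate a free action of $\mathbb Z_2^2$. Maps satisfying (3) are the sections of a vector bundle of rank $r+p-1$ over the quotient, which is a closed manifold of the same dimension. For such a bundle, the number of zeros modulo 2 is the same for all smooth sections transverse to zero [Hirsch, 1976, Chapter 5]. The section
$$
(\omega_1,\dots,\omega_{p-1},\ \omega_ps_1,\dots,\omega_ps_r)
$$
vanishes only where $\omega_p=\pm1$ and $s_{r+1}=\pm1$. These four points form one orbit, and the zero is transverse. A nowhere-zero continuous section could be smoothed to a section with no zeros, contradicting this parity.

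**Step 2: the linear family.** Take $p=m$ and $x(s,\omega)=(\omega_1,\dots,\omega_{m-1},\omega_mHs)\in K_{Hs}$. The map
$$\Psi(s,\omega)=F_s(x(s,\omega))-F_s(x(s,-\omega))$$
satisfies (3), and $k=r+p-1$. A zero gives two points at distance 2 with the same image.

**Step 3: the nonlinear family.** For $w\in\mathbb R^2$, let $\alpha_j(w)$ be the positive part of $\langle w,e_j\rangle-\operatorname{median}_i\langle w,e_i\rangle$. These continuous functions have four properties:

- At most one of the three numbers $\alpha_j(w)$ is nonzero.
- $\alpha_j(w)\alpha_j(-w)=0$ for each $j$.
- If $w\ne0$, some $\alpha_j(w)$ or $\alpha_j(-w)$ is nonzero.
- Negating the second coordinate of $w$ exchanges $\alpha_1$ and $\alpha_{-1}$ and fixes $\alpha_0$.

In particular $q(w)=\sum_j\alpha_j(w)e_j$ satisfies $q(w)\ne q(-w)$ for $w\neq0$.

Take $p=2m+2$ and write $\omega=(w_1,\dots,w_{m+1})$ with $w_i\in\mathbb R^2$. Put $\Lambda(\omega)=\max_{i\le m}\|q(w_i)\|+\|q(w_{m+1})\|$. When $\Lambda(\omega)>0$, put
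$$
x(s,\omega)=\frac{\kappa}{\Lambda(\omega)}\Big(q(w_1),\dots,q(w_m),\ \big[\alpha_1(w_{m+1})-\alpha_{-1}(w_{m+1})\big]Hs\Big).
$$
This point lies in $K_{Hs}$, because $y=(q(w_i)/\Lambda(\omega))_{i\le m}$ lies in $Y^m$ and has $\beta(y)=\|q(w_{m+1})\|/\Lambda(\omega)$. Also $\Lambda(\bar\omega)=\Lambda(\omega)$ and $x(-s,\bar\omega)=x(s,\omega)$. Define
$$
\Psi(s,\omega)=\Big(\Lambda(\omega)-\Lambda(-\omega),\ \ \Lambda(\omega)\Lambda(-\omega)\big[F_s(x(s,\omega))-F_s(x(s,-\omega))\big]\Big),
$$
with second block zero when $\Lambda(\omega)\Lambda(-\omega)=0$. The bracket is bounded, so $\Psi$ is continuous. It satisfies (3) and has $k+1=r+p-1$ components. Hence it has a zero.

Let $\Omega=\{\omega\in\mathbb S^{p-1}:\Lambda(\omega)=\Lambda(-\omega)\}$. On this compact set $\Lambda>0$, by the third property. At the zero we therefore have $\omega\in\Omega$, and $F_s$ identifies $x(s,\omega)$ with $x(s,-\omega)$.

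These two points are distinct for every $\omega\in\Omega$. If $w_i\ne0$ for some $i\le m$, their $i$-th blocks differ. Otherwise they equal $\kappa(0,jHs)$ and $\kappa(0,j'Hs)$ with $j\ne j'$. Their distance is continuous on $\Omega$ and does not depend on $s$ or $H$. Let $\eta_0$ be the smaller of its minimum and 2. ∎

### A.2 Proof of Proposition 3.2

Let $\mathbb Q$ be the law of $(v,\mathcal D)$ when $v$ is uniform on $\mathbb S^{N-1}$ and $\mathcal D\sim P_v^n$.

**Step 1: one dataset that fits two parameters.** Let
$$
0<\theta\le\tfrac1{12}\min\{1,\sigma\sqrt{N/n}\}. \tag{4}
$$
We construct a triple $(v,v',\mathcal D_0)$ with two properties. The pair $(v,v')$ is uniform among pairs of unit vectors at distance $\theta$. The laws of $(v,\mathcal D_0)$ and $(v',\mathcal D_0)$ are both at most $2\mathbb Q$ as measures.

Suppose first that $N=2$, and draw $(v,v')$ uniformly at distance $\theta$. Revealing the latent variables shows that $\mathrm{KL}(P_v^n\|P_{v'}^n)\le n\theta^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, the measure $\min(P_v^n,P_{v'}^n)$ has mass at least $1/2$. Draw $\mathcal D_0$ from its normalization.

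Now let $N\ge3$. Draw $(v,\mathcal D_0)\sim\mathbb Q$ together with the latent variables $U_i$. Write $(T(U_i))_{i\le n}=bw$, where $w$ is a unit vector determined by the $U_i$ and $0\le b\le\sqrt n$. Let $X_i^{(2)}$ denote the last $N$ coordinates of $X_i$. Then
$$
z:=\sum_iw_iX_i^{(2)}=bv+\sigma\zeta,
$$
with $\zeta\sim\mathcal N(0,I_N)$ independent of $v$ and the $U_i$. Given the data and the $U_i$, the density of $v$ is proportional to $\exp(b\langle v,z\rangle/\sigma^2)$. Given also $\langle v,z\rangle$, the vector $v$ is therefore uniform on a sphere of dimension $N-2\geq1$. The radius of this sphere is $\varrho=\sigma\|\zeta_\perp\|/\|z\|$, where $\zeta_\perp$ is the component of $\zeta$ orthogonal to $v$.

With probability at least $1/2$, both $|\langle\zeta,v\rangle|\le2$ and $\|\zeta_\perp\|\ge\sqrt{N-1}/4$. In that case
$$
\frac1\varrho\le1+\frac{4(\sqrt n+2\sigma)}{\sigma\sqrt{N-1}}\le7+\frac5\sigma\sqrt{\frac nN}\le\frac1\theta .
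$$
Condition on the event $\{\varrho\ge\theta\}$, which multiplies probabilities by at most 2. Choose $v'$ uniformly among the points of the same sphere at distance $\theta$ from $v$. Then $v'$ is also uniform on that sphere, so $(v',\mathcal D_0)$ and $(v,\mathcal D_0)$ have the same law. The construction is equivariant under $O(N)$, so $(v,v')$ is uniform among pairs at distance $\theta$.

**Step 2: neighbouring parameters give similar outputs.** Consider a learner with worst-case failure probability $\delta$. Fix a seed for which the failure probability, averaged over uniform $v$, is at most $\delta$.

Take the triple from Step 1. Let $f_0$ be the output on $\mathcal D_0$, and let $f,f'$ be the outputs on fresh independent datasets from $P_v^n$ and $P_{v'}^n$. Outside an event of probability $4\delta$, we have $\Delta_{K_v}(f,f_0)\le t$ and $\Delta_{K_{v'}}(f',f_0)\le t$. The map $f'-f_0$ is 2-Lipschitz, and $\|g_v(u)-g_{v'}(u)\|\le\theta$ for every $u$. Hence
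$$
\mathbb P\{\Delta_{K_v}(f,f')>2t+4\theta\}\le4\delta. \tag{5}
$$

**Step 3: a net on a random sphere.** Let $\epsilon=\frac1{24}\min\{\gamma,\sigma\sqrt{N/n}\}$. Choose a maximal $\epsilon$-separated set $\mathcal S\subset\mathbb S^r$ subject to $\mathcal S=-\mathcal S$. The open $\epsilon$-balls around its points cover $\mathbb S^r$. By volume comparison, $|\mathcal S|\le2(r+1)(3/\epsilon)^r$. Call two distinct points of $\mathcal S$ neighbours if their distance is less than $2\epsilon$. Each point has at most $5^{r+1}$ neighbours.

Draw a uniformly random isometry $H:\mathbb R^{r+1}\to\mathbb R^N$. For each antipodal pair $\pm s\in\mathcal S$, independently draw one dataset from $P_{Hs}^n=P_{-Hs}^n$. Call the output $f_s=f_{-s}$. By (5) and a union bound, the following hold together with probability at least $1-5^{r+2}|\mathcal S|\delta$:

1. Each $f_s$ is faithful on $K_{Hs}$.
2. $\Delta_{K_{Hs}}(f_s,f_{s'})\le2t+8\epsilon$ for all neighbours $s,s'$.

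We show that they cannot both hold. For $a\in\mathbb S^r$, let $F_a$ be the average of the maps $f_s$ with weights proportional to $(\epsilon-\|a-s\|)_+$. Each $F_a$ is 1-Lipschitz, the family is continuous, and $F_{-a}=F_a$. Proposition 3.1 gives $a,u,u'$ such that $g_{Ha}(u)$ and $g_{Ha}(u')$ are at least $\eta$ apart and have the same image under $F_a$.

Choose $s\in\mathcal S$ with $\|a-s\|<\epsilon$, and put $x=g_{Hs}(u)$ and $x'=g_{Hs}(u')$. By (1), the distance between the two points is unchanged, and each has moved by at most $\epsilon$. So $\|x-x'\|\ge\eta$ and $\|F_a(x)-F_a(x')\|\le2\epsilon$. Every other net point with positive weight at $a$ is a neighbour of $s$. Property 2 and convexity now give
$$
\|f_s(x)-f_s(x')\|\le2t+10\epsilon<\gamma,
$$
which contradicts property 1.

Therefore $5^{r+2}|\mathcal S|\delta\ge1$, and $\delta\ge(c\epsilon)^r$ for an absolute constant $c>0$. Finally use $N\ge d/(m+1)$. ∎

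### A.3 Proof of Proposition 3.3

Repeat Step 3 of Section A.2 with $\epsilon=\gamma/24$. Divide the arc between any two neighbours into $M\le C\max\{1,\sqrt{n/d}\}$ equal steps that satisfy (4). Attach an independent dataset to each intermediate point.

As in Step 2, the outputs at consecutive points differ by a constant on $\mathbb B_d$, except with probability $4\delta$. This relation is transitive. Hence properties 1 and 2 hold, with $t=0$, with probability at least $1-5^{r+2}M|\mathcal S|\delta$. They are again incompatible, so $\delta\ge(5^{r+2}M|\mathcal S|)^{-1}$. Here $|\mathcal S|$ is bounded in terms of $r$ and $\gamma$. ∎

### A.4 Proof of Proposition 4.1

Here $\Sigma=VV^\top/3$. By Weyl's inequality, $\|\hat\Sigma-\hat V\hat V^\top/3\|\le\|\hat\Sigma-\Sigma\|$. Hence
$$
\mathcal E:=\|\hat V\hat V^\top-VV^\top\|\le6\|\hat\Sigma-\Sigma\|,
$$
and Lemma A.3 gives $\mathbb E\,\mathcal E^r\le(Cd/n)^{r/2}$.

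The map $\hat f$ is 1-Lipschitz, and $\|\hat f(x)\|\ge(1-\mathcal E)\|x\|$ on the range of $V$. So it is faithful unless $\mathcal E>1/2$, which has probability at most $2^r\mathbb E\,\mathcal E^r$.

We compare $\hat f$ with $f^*=\operatorname{pol}(GV)V^\top$, which is the same for both runs. Condition on the data. Using principal vectors, choose the basis $\hat V$ so that $\|\hat V-V\|\le\sqrt2\,\mathcal E$. Let $W$ be an orthonormal basis of the joint span of $V$ and $\hat V$. It has at most $2m$ columns. Put
$$\chi=s_{\min}(GV)/\|GW\|_F\le1,$$
where $s_{\min}$ is the smallest singular value. By Lemma A.1,
$$
\|\hat f-f^*\|\le\frac{2\|G(\hat V-V)\|_F}{s_{\min}(GV)}+\|\hat V-V\|\le\frac{5\mathcal E}{\chi}.
$$

The variable $\chi$ depends only on the direction of the Gaussian matrix $GW$, so it is independent of $\|GW\|_F$. By Markov's inequality, $\|GW\|_F\le2\sqrt{mk}$ with probability at least $1/2$. Lemma A.2 and the inequality $k\le mr$ give
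$$
\mathbb P\{\chi\le x\}\le2\,\mathbb P\{s_{\min}(GV)\le2x\sqrt{mk}\}\le(C_mx)^r .
$$
Since $\Delta_{\mathbb B_d}(\hat f,f^*)\le10\sqrt m\,\mathcal E/\chi$, we obtain
$$\mathbb P\{\Delta_{\mathbb B_d}(\hat f,f^*)>t/2\}\le(20\sqrt m\,C_m/t)^r\,\mathbb E\,\mathcal E^r.$$
Apply this to both runs and add the three probabilities. ∎

### A.5 Proof of Proposition 4.2

Constants $C$ may depend on $m,k,\eta,\sigma,t$, but not on $d$, $n$ or $g$.

**Step 1: reduction to bounded dimension.** Let $x\in K_g$, let $e$ be a unit vector, and put $b=|\langle e,x\rangle|$. Since $g$ is 1-Lipschitz, $\mathbb P\{\|g(U)-x\|\le b/2\}\ge(b/(4\sqrt m))^m$. Therefore
$$
e^\top\Sigma e\ge\frac{b^2}4\Big(\frac b{4\sqrt m}\Big)^m .
$$
So there is $\lambda=\lambda(m,\eta)\in(0,1/3)$ with the following property. Every $x\in K_g$ has a component of norm at most $\eta/4$ in the span of the eigenvectors of $\Sigma$ with eigenvalue at most $3\lambda$.

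For $i=1,2$, fix a smooth compactly supported $\phi_i:\mathbb R\to[0,1]$ that vanishes on $(-\infty,i\lambda]$ and equals 1 on $[(i+1)\lambda,m]$. Put $d_0=\lceil2m/\lambda\rceil$ and $D=d_0+2r$. The first part of the seed is a $D\times d$ standard Gaussian matrix $G$. Define
$$
W_i=\phi_i(\Sigma),\qquad \nu=\min_{\|x\|=1}\big\{\|GW_1x\|+\|x-W_1x\|\big\},\qquad A=(GW_2^2G^\top+\nu^2I_D)^{-1/2}GW_2,
$$
with $A=0$ if $\nu=0$. Define $\hat W_i,\hat\nu,\hat A$ in the same way from $\hat\Sigma$, computed on the first half of the sample. Both $A$ and $\hat A$ have norm at most 1. We claim that, almost surely,
$$
\|A(x-x')\|\ge\eta/3\quad\text{for all }x,x'\in K_g\text{ with }\|x-x'\|\ge\eta, \tag{6}
$$
and that
$$
\mathbb E\|\hat A-A\|^r\le C(d/n)^{r/2}. \tag{7}
$$

Since $\operatorname{tr}\Sigma\le m$, the rank of $W_1$ is at most $d_0$. Let $s_1$ be the smallest singular value of $G$ restricted to the range of $W_1$, with $s_1=\infty$ if that range is trivial. The triangle inequality gives $\nu\ge\min\{1,s_1\}$. By Lemma A.2 and $D-d_0+1>2r$, we have $\nu>0$ almost surely and $\mathbb E\,\nu^{-2r}\le C$.

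On the range of $W_2$ the matrix $W_1$ is the identity, so $\|Gx\|\ge\nu\|x\|$ there. Thus $W_2G^\top GW_2\succeq\nu^2W_2^2$, and
$$
A^\top A=I-\nu^2(W_2G^\top GW_2+\nu^2I)^{-1}\succeq I-(W_2^2+I)^{-1}\succeq W_2^2/2 .
$$
For the pairs in (6), the choice of $\lambda$ gives $\|W_2(x-x')\|\ge\eta/2$. This proves (6).

For (7), put $\mathcal E_0=\|\hat\Sigma-\Sigma\|$. If $\mathcal E_0>\lambda/2$, then $\|\hat A-A\|\le2\le C\mathcal E_0$. Otherwise, Weyl's inequality shows that each $\hat W_i$ has rank at most $d_0$, so $\hat\nu>0$ almost surely. Fourier inversion and the bound $\|e^{\mathrm is\hat\Sigma}-e^{\mathrm is\Sigma}\|\le|s|\mathcal E_0$ give $\|\hat W_i-W_i\|\le C\mathcal E_0$. The ranks are bounded, so the same holds in Frobenius norm.

The matrix $A^\top$ is the upper block of the polar factor of $\binom{W_2G^\top}{\nu I_D}$, whose smallest singular value is at least $\nu$. By Lemma A.1,
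$$
\|\hat A-A\|\le\frac2\nu\Big(\|G(\hat W_2-W_2)\|_F+\sqrt D\,|\hat\nu-\nu|\Big).
$$
Moreover $|\hat\nu-\nu|\le\|G(\hat W_1-W_1)\|+\|\hat W_1-W_1\|$. Given the data, the term in parentheses therefore has $L^{2r}$ norm at most $C\mathcal E_0$. Cauchy–Schwarz and Lemma A.3 prove (7).

**Step 2: pushing a signal set onto a polyhedron.** Consider the grid of unit cubes centred at integer points. Its $j$-skeleton $\mathrm{Sk}_j$ consists of the points with at most $j$ coordinates outside $\mathbb Z+\frac12$. For $0<a\le\frac12$, define
$$
\psi_a(c+w)=c+\tfrac12\max\{-1,\min\{1,w/a\}\},\qquad c\in\mathbb Z,\ |w|\le\tfrac12 .
$$
This function moves points by at most $\frac12$. It sends every point at distance at least $a$ from $\mathbb Z$ into $\mathbb Z+\frac12$. It also satisfies
$$
|\psi_a(x)-\psi_{a'}(x')|\le\frac{|x-x'|+|a-a'|}{2a}. \tag{8}
$$
We apply it to vectors coordinatewise.

Let $\mathcal H$ be the class $\mathcal G_{\rm lip}$ in ambient dimension $D$. Write $K^b$ for the closed $b$-neighbourhood of $K$.

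*Claim.* For every $b>0$ there is $b'\in(0,b]$ with the following property. For each $h\in\mathcal H$, some Lipschitz map $\pi:\mathbb R^D\to\mathbb R^D$ moves points by at most $b$ and sends $K_h^{b'}$ into a finite union of affine $m$-planes.

To prove this, let $\rho=b/\sqrt D$ and $a=2b'/\rho$, with $b'$ small. Put $\pi(x)=\rho\,[\psi_a(x/\rho+\zeta)-\zeta]$, where $\zeta$ is uniform on the unit cube. The set $K_h^{b'}$ is covered by $C_m(b')^{-m}$ balls of radius $2b'$. Consider such a ball, with centre $c$. If at most $m$ coordinates of $c/\rho+\zeta$ are within $2a$ of $\mathbb Z$, then $\pi$ maps the ball into $\rho(\mathrm{Sk}_m-\zeta)$. The probability that this condition fails for some ball is at most
$$C_m(b')^{-m}\binom D{m+1}(4a)^{m+1}.$$
This is less than 1 for small $b'$, uniformly in $h$. The image of $K_h^{b'}$ is bounded, so it meets only finitely many faces. This proves the claim.

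**Step 3: a finite statistic.** Put $b_{-1}=\eta/(3r+3)$. For $j=0,\dots,r-1$, choose $b_j$ so that the claim holds with $b=b_{j-1}/2$ and $b'=2b_j$. Put $l_j=(j+2)b_{-1}$, so that $l_{r-1}=\eta/3$.

Let $d_H$ denote Hausdorff distance. By the Arzelà–Ascoli theorem, the pairs $(h,h')\in\mathcal H^2$ with $d_H(K_h,K_{h'})\ge b_{r-1}$ form a compact set. For each such pair, $h(U)$ and $h'(U)$ have different supports, hence different characteristic functions. By compactness, finitely many frequencies separate all these pairs by a uniform amount. We obtain a bounded map $\Theta:\mathcal H\to\mathbb R^J$ such that
$$
\|\Theta(h)-\Theta(h')\|_\infty\le4\quad\Longrightarrow\quad d_H(K_h,K_{h'})<b_{r-1}. \tag{9}
$$
Each coordinate of $\Theta(h)$ is a fixed multiple of $\mathbb E\cos\langle w,h(U)\rangle$ or $\mathbb E\sin\langle w,h(U)\rangle$ for a fixed $w$. Repeating coordinates, we may assume $J\ge r$.

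**Step 4: a faithful family over the skeleton.** We construct $\gamma_0\in(0,1]$ and maps $\Phi_z:\mathbb R^D\to\mathbb R^k$, for $z\in\mathbb R^J$, with two properties:

- **(a)** $\|\Phi_z(x)-\Phi_{z'}(x')\|\le\|z-z'\|_\infty+\|x-x'\|$.
- **(b)** If $h\in\mathcal H$, $z\in\mathrm{Sk}_{r-1}$ and $\|z-\Theta(h)\|_\infty\le1$, then $\Phi_z$ is $(\eta/3,2\gamma_0)$-faithful on $K_h$.

Call a closed face $Q$ of the grid in $\mathbb R^J$ *near* $h$ if $Q\subset\Theta(h)+[-2,2]^J$. The faces of dimension at most $r-1$ that are near some $h\in\mathcal H$ form a finite complex $\mathcal C$. For each such face choose one such generator $h_Q$. If one face is near two generators, (9) applies to them.

By induction on $j=\dim Q$, we define $\Phi$ on $Q\times\mathbb R^D$, Lipschitz on bounded sets, so that
$$
\Phi_z(x)\ne\Phi_z(x')\quad\text{for } z\in Q\text{ and } x,x'\in K_{h_Q}^{2b_j}\text{ with }\|x-x'\|\ge l_j. \tag{10}
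$$
Let $\pi$ be the map from the claim for $h_Q$, with $b=b_{j-1}/2$ and $b'=2b_j$. Let $\mathcal L$ be the corresponding union of $m$-planes, and let $M$ be a $k\times D$ matrix to be chosen.

At a vertex, set $\Phi_z=M\pi$. For $j\ge1$, write $z=c+s(\bar z-c)$, where $c$ is the centre of $Q$, $\bar z\in\partial Q$ and $s\in[0,1]$. Set
$$
\Phi_z(x)=\begin{cases}\Phi_{\bar z}\big(x+2(1-s)(\pi(x)-x)\big),&s\ge\frac12,\\[2pt] 2s\,\Phi_{\bar z}(\pi(x))+(1-2s)M\pi(x),&s\le\frac12.\end{cases}
$$
This extends the boundary values and is Lipschitz on bounded sets. Take $x,x'$ as in (10).

Suppose $s\ge\frac12$, and let $Q'$ be a facet of $Q$ containing $\bar z$. Each of $x,x'$ is moved by at most $b_{j-1}/2$. The moved points are at least $l_{j-1}$ apart. They lie in $K_{h_Q}^{b_{j-1}}$, which is contained in $K_{h_{Q'}}^{2b_{j-1}}$ by (9). So (10) follows from the induction hypothesis for $Q'$.

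Suppose $s<\frac12$. The points $y=\pi(x)$ and $y'=\pi(x')$ are distinct and lie in $\mathcal L$. A violation of (10) requires
$$
M(y-y')=-\frac{2s}{1-2s}\big[\Phi_{\bar z}(y)-\Phi_{\bar z}(y')\big], \tag{11}
$$
where the right side is read as zero when $Q$ is a vertex. The parameters $(s,\bar z,y,y')$ range over finitely many polyhedra of dimension $j+2m\le k-1$. Where $y_i\ne y'_i$, equation (11) expresses column $i$ of $M$ as a locally Lipschitz function of these parameters and the other $k(D-1)$ entries of $M$. The matrices satisfying (11) for some parameters thus form a set of Hausdorff dimension at most $kD-1$. Choosing $M$ outside this set completes the induction.

The triples $(z,x,x')$ in (10) form finitely many compact sets, so the differences there have a positive lower bound. If $z$ and $h$ are as in (b), then $z$ lies in a face $Q\in\mathcal C$ near $h$, and $K_h\subset K_{h_Q}^{2b_j}$ by (9). Since $l_j\le\eta/3$, this gives (b) with some positive margin.

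Finally, $\Phi$ is Lipschitz on $\mathcal C\times\mathbb B_D$, because it is continuous and Lipschitz over each face of a finite cubical complex. Extend this restriction to $\mathbb R^J\times\mathbb R^D$ by McShane's theorem, and multiply by a small constant to obtain (a). The resulting margin depends only on $m,k,\eta$.

**Step 5: the learner and its error.** For $z\in\mathbb R^J$, let $a(z)$ be the $r$-th smallest of the numbers $\operatorname{dist}(z_i,\mathbb Z)$. When $a(z)>0$, put $\operatorname{rd}(z)=\psi_{a(z)}(z)$. Then $\operatorname{rd}(z)\in\mathrm{Sk}_{r-1}$ and $\|\operatorname{rd}(z)-z\|_\infty\le\frac12$. When $a(z)=0$, which has probability zero below, put $\operatorname{rd}(z)=z$. The function $a$ is 1-Lipschitz for $\|\cdot\|_\infty$. So, when $a(z),a(z')>0$, inequality (8) gives
$$
\|\operatorname{rd}(z)-\operatorname{rd}(z')\|_\infty\le\|z-z'\|_\infty/a(z). \tag{12}
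$$

The second part of the seed is an independent vector $\xi$, uniform on $[-\frac12,\frac12]^J$. For every fixed $z$,
$$
\mathbb P\{a(z+\xi)\le x\}\le\binom Jr(2x)^r. \tag{13}
$$

Both $Ag$ and $\hat Ag$ lie in $\mathcal H$. For $X$ in the second half of the sample, the bounded variable
$$e^{\sigma^2\|\hat A^\top w\|^2/2}\cos\langle w,\hat AX\rangle$$
has conditional mean $\mathbb E_U\cos\langle w,\hat Ag(U)\rangle$ given $\hat A$. The same holds for the sine. Averaging and scaling gives an estimate $\hat\Theta$ of $\Theta(\hat Ag)$. By Hoeffding's inequality, its error has $r$-th moment at most $Cn^{-r/2}$. Also $\|\Theta(\hat Ag)-\Theta(Ag)\|_\infty\le C\|\hat A-A\|$. By (7), the variable
$$
\mathcal E=\|\hat\Theta-\Theta(Ag)\|_\infty+\sqrt m\,\|\hat A-A\|
$$
satisfies $\mathbb E\,\mathcal E^r\le C(d/n)^{r/2}$.

The learner outputs $\hat f=\Phi_{\operatorname{rd}(\hat\Theta+\xi)}\circ\hat A$, which is 1-Lipschitz by (a). We compare it with
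$$f^*=\Phi_{\operatorname{rd}(\Theta(Ag)+\xi)}\circ A.$$
The map $f^*$ is the same for both runs. By (6) and (b), it is almost surely $(\eta,2\gamma_0)$-faithful on $K_g$. By (a) and (12),
$$
\sup_{x\in\mathbb B_d}\|\hat f(x)-f^*(x)\|\le\frac{\mathcal E}{a(\Theta(Ag)+\xi)} .
$$

Put $t'=\min\{t,\gamma_0\}/4$. The shift $\xi$ is independent of $G$ and the data. By (13), the right side exceeds $t'$ with probability at most
$$\binom Jr(2/t')^r\,\mathbb E\,\mathcal E^r\le C(d/n)^{r/2}.$$
If neither run exceeds $t'$, then $\hat f$ is $(\eta,\gamma_0)$-faithful on $K_g$ and $\Delta_{\mathbb B_d}(\hat f,\hat f')\le4t'\le t$. ∎

### A.6 Supporting lemmas

**Lemma A.1.** *If $M$ and $M'$ have the same size and full column rank, then*
$$\|\operatorname{pol}(M)-\operatorname{pol}(M')\|_F\le2\|M-M'\|_F/s_{\min}(M).$$

*Proof.* Write $M=QP$ and $M'=Q'P'$ in polar form. Then
$$
\langle M,Q-Q'\rangle=\tfrac12\operatorname{tr}\big[P(Q-Q')^\top(Q-Q')\big]\ge\tfrac12s_{\min}(M)\|Q-Q'\|_F^2 .
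$$
Likewise $\langle M',Q'-Q\rangle\ge0$. Add the two inequalities and apply Cauchy–Schwarz. ∎

**Lemma A.2.** *Let $M$ be an $a\times b$ standard Gaussian matrix with $p=a-b+1\ge1$. Then*
$$\mathbb P\{s_{\min}(M)\le x\}\le b\,(\mathrm e\,b\,x^2/p)^{p/2}.$$

*Proof.* If $s_{\min}(M)\le x$, some column lies within $\sqrt b\,x$ of the span of the others. Each such squared distance has law $\chi_p^2$, and the Chernoff bound gives $\mathbb P\{\chi^2_p\le py\}\le(\mathrm ey)^{p/2}$. ∎

**Lemma A.3.** *Let $g\in\mathcal G_{\rm lip}$ and $1\le r\le d\le n$. If $\hat\Sigma$ is computed from at least $\lfloor n/2\rfloor\ge1$ samples, then $\mathbb E\|\hat\Sigma-\Sigma\|^r\le(Cd/n)^{r/2}$, where $C=C(m,\sigma)$.*

*Proof.* The one-dimensional marginals of $X$ have sub-Gaussian norm bounded in terms of $m$ and $\sigma$. The standard bound for empirical second moments [Vershynin, 2012, Remark 5.40] then states that, with probability at least $1-2\mathrm e^{-x}$,
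$$\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\tfrac{d+x}n}+\tfrac{d+x}n\Big).$$
Integrating this tail bounds the $L^r$ norm by $C'\big(\sqrt{(d+r)/n}+(d+r)/n\big)$, which is at most $C''\sqrt{d/n}$. ∎
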